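# How complicated are the chambers of the information landscape for three stimuli?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the joint distribution of a stimulus with each of several neurons, and minimise the mutual information between the stimulus and the whole population. The support of the minimiser sorts the marginals into chambers. Huang determined their discriminant and volume for two stimuli and two binary neurons. We show that for three stimuli the chambers can be arbitrarily complicated in two models: arbitrarily many binary neurons, and three neurons with arbitrarily many states. In both, every finite simplicial complex is a homotopy retract of an open chamber, and deciding whether a chamber has positive volume is hard for the existential theory of the reals. For three stimuli and a large number $\ell$ of binary neurons, some chamber has positive volume at most $2^{-2^{c\ell}}$. For two stimuli and $\ell$ binary neurons, every positive volume is at least $\ell^{-O(\ell)}$.

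## 1 Introduction: beyond the all-binary model

Suppose that neurons $R_1,\dots,R_\ell$ are recorded one at a time. We learn how each responds to a stimulus $S$, but not how they vary together. The least value of $I(S:R_1,\dots,R_\ell)$ compatible with the recordings is the information that they guarantee. A population attaining this value may avoid some response patterns altogether. Which patterns does it use?

The minimum was introduced by Globerson and Tishby [GT04] and applied to neural codes in [GSVT09]. It also underlies the information decompositions of [BRO+14] and [GK14]. For two Gaussian sources it now has a closed form [Kol26, SGP26]. For two finite sources, Rauh, Schünemann and Jost [RSJ21] studied the support and uniqueness of the minimiser and solved the all-binary case. Huang [Hua23] then computed the discriminant between interior and boundary minimisers in that case, and found that the interior chamber has volume $2/3$. That paper proposes extending the description to larger state spaces and more neurons.

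We prove lower bounds for such an extension, using only three stimuli. Section 2.2 states the main theorem: open chambers can carry the homology of any finite complex, and even deciding whether a volume is zero is $\exists\mathbb R$-hard. This means that it is at least as hard as deciding whether a system of integer polynomial equations and inequalities has a real solution. Section 2.3 proves the theorem for binary neurons, and Section 2.4 finds doubly exponentially small chambers in that model. Section 2.5 proves the theorem for three neurons with large state spaces. Section 2.6 shows that the first model is simple with two stimuli, and that the second has a combinatorial existence criterion with two neurons.

The input from geometry is Mnëv's universality theorem [Mnë88, Sho91]. Its closest relative in convexity is Richter-Gebert's theorem on 4-polytopes [RZ95]. Three stimuli put us in dimension three, where Steinitz's theorem excludes that phenomenon for polytopes, so the complexity must come from the interplay of several neurons. We know of no published hardness or universality result for these chambers.

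## 2 Chambers of the landscape

**Example 2.1.** Take two stimuli and two binary neurons. Outside a null set of marginals, either a minimiser uses all four patterns, or it omits exactly one. The first chamber has volume $2/3$ by [Hua23]. By symmetry, the other four have volume $1/12$ each.

### 2.1 Over the space of marginals

**Set up and conventions.** The stimulus has $n$ states. A *pattern* is a joint state $r=(r_1,\dots,r_\ell)$ of the neurons, whose state spaces are finite. We write $P$ for a family of strictly positive marginals $P_{S,R_i}$ with a common $P_S$. The joint distributions with these marginals form the correlation domain $\Delta_P$, on which $I(Q)=I_Q(S:R)$ has minimum $I^*$. As in [Hua23], volume is the probability under independent uniform choices of $P_S$ and all $P_{R_i|S=s}$.

Products, quotients and logarithms of vectors are taken coordinatewise. The *mass* $|v|$ is the sum of the coordinates of $v$. An affine function on $\{p:|p|=1\}$ is identified with the vector $\lambda$ such that $\lambda(p)=\langle p,\lambda\rangle$.

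**Definition 1.** For a set $G$ of patterns, the **chamber** $\mathcal C(G)$ consists of those $P$ for which some minimiser has $\operatorname{supp}Q_R=G$ and, for some $c>0$,
$$I(Q)\ge I^*+c\,Q(R\notin G)\qquad\text{for all }Q\in\Delta_P .$$
The **discriminant** is the set of $P$ lying in no chamber.

On $\mathcal C(G)$, the set $G$ is the union of the supports of all minimisers. Hence chambers are disjoint.

Let $\mathcal L$ be the space of $\mathbb R^n$-valued functions of the form $r\mapsto\sum_i\theta_i(r_i)$.

**Definition 2.** A **decoder** is a family of vectors $\pi_r\in\mathbb R^n_{>0}$ with $\log\pi\in\mathcal L$ and $|\pi_r|\le1$ for all $r$. Its **contact set** is $\{r:|\pi_r|=1\}$. We write $\mathcal D(G)$ for the set of decoders with contact set $G$.

Decoders are the feasible points of the dual programme in [GT04]; see also [MTV18]. The next two lemmas are consequences of this duality, proved in Appendix A.1.

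**Lemma 2.2.** We have $P\in\mathcal C(G)$ if and only if $P$ is the family of marginals of $Q(s,r)=\mu_r\pi_r(s)$, for some $\pi\in\mathcal D(G)$ and some distribution $\mu$ with support $G$. This $Q$ is a minimiser. The discriminant has volume zero.

**Lemma 2.3.** Assume the following.

- **(S)** A function in $\mathcal L$ that vanishes on $G$ vanishes identically.
- **(N)** For every $\pi\in\mathcal D(G)$, the only $\mu\in\mathbb R^G$ satisfying $\sum_{r\in G,\,r_i=x}\mu_r\pi_r=0$ for every neuron $i$ and state $x$ is $\mu=0$.

Then $\mathcal C(G)$ is open and each of its points has a unique minimiser. Lemma 2.2 identifies it homeomorphically with the product of $\mathcal D(G)$ and an open simplex.

For binary neurons, (S) and (N) hold whenever $G\subset\{0,1\}^\ell$ consists of $\ell+1$ affinely independent patterns. We then call the chamber **linear**. Its minimiser is a linear function of $P$: the numbers $Q(r|s)$ are the barycentric coordinates of $(P(R_i=1|s))_i$ in the simplex $\operatorname{conv}G$.

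### 2.2 Encoding planar configurations

A uniform oriented matroid $\chi$ of rank three on $m\ge4$ elements prescribes a nonzero sign $\chi(j,k,h)$ for each ordered triple of distinct elements. A *realisation* is a tuple $w_1,\dots,w_m\in\mathbb R^3$ whose determinants have these signs, up to a global sign. We use the equivalent description by cocircuits [BLS+99]:

> $(*)$ For each pair $j,k$, some linear form vanishes at $w_j,w_k$ and has sign $\chi(j,k,h)$ at every other $w_h$.

Let $\mathcal R(\chi)$ be the space of realisations modulo $GL_3$ and positive rescaling of each vector.

**Theorem 2.4** ([Mnë88, Sho91]; see [BLS+99, §§8.6–8.7]). Every finite simplicial complex is homotopy equivalent to $\mathcal R(\chi)$ for some uniform $\chi$ of rank three. Deciding whether $\mathcal R(\chi)\neq\emptyset$ for such $\chi$ is $\exists\mathbb R$-complete.

We need the following normalisation, proved in Appendix A.2.

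**Lemma 2.5.** After a reorientation and renumbering computable from $\chi$ in polynomial time, every compact subset of $\mathcal R(\chi)$ has continuously varying representatives $w_h=(t_h,y_h,1)$ with $0<t_1<\dots<t_m<1$. The orientations of their triples depend only on $\chi$.

**Definition 3.** The set $G$ **encodes** $\chi$ if it satisfies (S) and (N), and there is a continuous map $\mathcal D(G)\to\mathcal R(\chi)$ with a continuous section over every compact subset.

**Theorem 2.6.** Let $n=3$, and consider either of the following models:

- (a) arbitrarily many binary neurons;
- (b) three neurons with arbitrary finite state spaces.

From $\chi$ one can compute in polynomial time a list of patterns $G$ that encodes it. In model (a), the chamber is linear. Consequently, in each model:

1. Every finite simplicial complex $K$ is a homotopy retract of an open chamber on which the minimiser is unique. In particular, $H_*(K;\mathbb Z)$ is a direct summand of the homology of that chamber.
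2. It is $\exists\mathbb R$-hard to decide whether $\mathcal C(G)$ is nonempty, and also whether it has positive volume.

*Proof of the consequences.* A homotopy equivalence $K\to\mathcal R(\chi)$ has compact image, so it factors through $\mathcal D(G)$. Lemma 2.3 now gives (1). The chamber is open, and it is nonempty exactly when $\mathcal R(\chi)$ is. This gives (2). ∎

The two encodings are constructed in Sections 2.3 and 2.5. Each large or small parameter there has to ensure finitely many strict inequalities, so it can be chosen uniformly over a compact family of realisations.

### 2.3 Binary source model

For binary neurons write $\log\pi_r=\theta_0+\sum_i r_i\theta_i$.

**Lemma 2.7.** If $r$ is a contact of a decoder and $\theta_i\ne0$, then $(2r_i-1)\langle\pi_r,\theta_i\rangle>0$.

*Proof.* Put $\sigma=2r_i-1$. The pattern obtained by flipping bit $i$ has mass at most one. Jensen's inequality gives
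$$0\ge\log\langle\pi_r,e^{-\sigma\theta_i}\rangle\ge-\sigma\langle\pi_r,\theta_i\rangle .$$
Equality throughout forces $\theta_i$ to be constant, and then zero. ∎

So every such neuron is a linear threshold function of the posterior. To obtain prescribed thresholds, we first use a group of neurons as a *ruler* that holds the posteriors in place.

**Lemma 2.8.** Let $0<t_0<\dots<t_N<1$. Put $p_j=(t_j,1-t_j)$ if $n=2$, and $p_j=(t_j,\frac{1-t_j}2,\frac{1-t_j}2)$ if $n=3$. Then
$$\pi_u=p_0\prod_{k=1}^N(p_k/p_{k-1})^{u_k}\tag{2.1}$$
is a decoder whose contact set is the chain $\{1^j0^{N-j}:0\le j\le N\}$.

*Proof.* On the chain, $\pi_u=p_j$. For a probability vector $p$, the number $\langle p,\log(p_k/p_{k-1})\rangle$ is an increasing affine function of the first coordinate of $p$. It is negative at $t_{k-1}$ and positive at $t_k$. Hence every maximiser of $v\mapsto\langle p,\log\pi_v\rangle$ lies on the chain.

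For $u$ off the chain, take $p=\pi_u/|\pi_u|$. Then, for some $j$,
$$\langle p,\log\pi_u\rangle<\langle p,\log p_j\rangle\le\langle p,\log p\rangle ,$$
which says that $|\pi_u|<1$. ∎

#### 2.3.1 The patterns

Let $z_h=(t_h,y_h)$ be $m\ge4$ points in general position with $0<t_1<\dots<t_m<1$. Let $\mathcal T$ be a set of pairs $j<k$. We surround the line of each pair by four test lines. This device is familiar from perturbation arguments for order types [GPS90, Sho91], and from work on sign patterns of rank three [BK15].

There is one *test* for each pair in $\mathcal T$ and each $(\sigma,\tau)\in\{\pm1\}^2$. Number the tests $i=1,\dots,M$, where $M=4|\mathcal T|$. Let $\lambda_i$ be the affine function with $y$-coefficient one such that
$$\lambda_i(z_j)=\sigma i\rho,\qquad \lambda_i(z_k)=\tau i\rho .$$
The *anchor* of test $i$ is the point of $\{\lambda_i=0\}$ with abscissa $t_j+i\rho^2$. At this anchor, $\lambda_{i'}$ has the value $\lambda_{i'}(z_j)-\sigma i\rho+O(\rho^2)$.

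Take $\rho>0$ small, and list the points and anchors from left to right as $\zeta_0,\dots,\zeta_N$. Each $\lambda_i$ vanishes at its own anchor and at no other $\zeta_j$. The order of the list and all signs of $\lambda_i(\zeta_j)$ are determined by $\mathcal T$ and the orientations of the triples $z_jz_kz_h$.

Use $N$ ruler neurons and $M$ test neurons, so that $\ell=m-1+8|\mathcal T|$. The set $G$ consists of the patterns
$$r^j=\bigl(1^j0^{N-j};\ (\mathbf 1[\lambda_i(\zeta_j)>0])_{i\le M}\bigr),\qquad 0\le j\le N,$$
together with one pattern $\hat r^i$ for each test. If $\zeta_j$ is the anchor of test $i$, then $\hat r^i$ is $r^j$ with test bit $i$ raised to one. These $\ell+1$ patterns are affinely independent.

**Proposition 2.9.**

1. There is a decoder in $\mathcal D(G)$ whose posteriors $\pi_{r^j}$ are the images of the $\zeta_j$ under an affine isomorphism of planes.
2. For any decoder in $\mathcal D(G)$, let $q_h$ be the posterior at the pattern belonging to $z_h$. For each pair $j<k$ in $\mathcal T$, there is a linear form vanishing at $q_j,q_k$. At each other $q_h$ it is positive or negative according as $z_h$ is above or below the line $z_jz_k$.

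*Proof.* (1) Let $p_j$ be the image of $\zeta_j$ under
$$(t,y)\mapsto\left(t,\tfrac{1-t}2+\varepsilon y,\tfrac{1-t}2-\varepsilon y\right).$$
By Lemma 2.8 and continuity, for small $\varepsilon>0$ formula (2.1) is still a decoder whose contact set is the chain. Fix such an $\varepsilon$, and regard the $\lambda_i$ as functions on the image plane, hence as vectors.

Since $G$ is an affine basis, for small $\delta>0$ there is a unique $\log\pi\in\mathcal L$ with
$$\pi_{r^j}=p_j,\qquad \pi_{\hat r^i}=p_j(1+\delta\lambda_i)\quad\text{when $\zeta_j$ is the anchor of }i .$$
All these vectors have mass one. Raising test bit $i$ in any pattern multiplies its vector by $1+\delta\lambda_i$.

As $\delta\to0$, the vectors $\pi_r$ tend to those of the ruler. Thus patterns whose ruler part is off the chain have mass less than one.

Any remaining pattern outside $G$ has ruler part $1^j0^{N-j}$ for some $j$. It comes from a member of $G$ with posterior $p_j+O(\delta)$ by flipping a nonempty set $J$ of test bits, each against the sign of $\lambda_i(p_j)\neq0$. Its mass is therefore
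$$1-\delta\sum_{i\in J}|\lambda_i(p_j)|+O(\delta^2)<1 .$$

(2) The set $G$ is not invariant under flipping any test bit, so the vector $\theta$ of each test neuron is nonzero. By Lemma 2.7, the four tests of a pair give four forms with all four sign combinations at $(q_j,q_k)$. All four have the required sign at each other $q_h$. Four points in the four open quadrants contain the origin in their convex hull. Hence a convex combination of these forms works. ∎

*Proof of Theorem 2.6(a).* Use Lemma 2.5 and let $\mathcal T$ contain all pairs. The definition of $G$ and the proof of part (2) use only signs, so they apply whether or not $\chi$ is known to be realisable. By part (2) and $(*)$, the map $\pi\mapsto(q_h)$ sends $\mathcal D(G)$ continuously to $\mathcal R(\chi)$. Part (1) supplies the sections. ∎

### 2.4 Volumes of chambers

**Theorem 2.10.** There are constants $c,C>0$ with the following property. For three stimuli and $\ell$ binary neurons, with $\ell$ sufficiently large, some linear chamber satisfies
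$$0<\operatorname{vol}\mathcal C(G)\le2^{-2^{c\ell}} .$$
Every nonempty linear chamber has volume at least $2^{-2^{C\ell\log\ell}}$.

*Proof.* The last assertion is proved in Appendix A.3. For the first, we force repeated squaring, an idea taken from Goodman, Pollack and Sturmfels [GPS90].

*The configuration.* Start with the standard basis $e_1,e_2,e_3$ and $e_4=(1,1,1)$. All further vectors have the form $(x,y,1)$. Take $U=(4,-1,1)$ and $V=(-1,4,1)$. Choose $w_0$ with $x(w_0)>x(U)$ and $x(w_0)>y(w_0)>y(V)$. For $0\le j<k$, choose successively positive vectors satisfying
$$\begin{aligned}
&x(w_j')>x(w_j), && y(w_j')<1,\\
&x(w_j'')>x(w_j), && y(w_j'')>x(w_j''),\\
&y(w_{j+1})>y(w_j''), && (x/y)(w_{j+1})>(x/y)(w_j').
\end{aligned}$$
These conditions are open, so we may take the vectors in general position. They lie in an open half-space, so a suitable chart gives points as in Section 2.3.1.

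Let $\mathcal T$ consist of $\{U,V\}$ and all pairs containing $e_1$, $e_2$ or $e_3$. Proposition 2.9(1) gives a nonempty linear chamber with $O(k)$ neurons. An extra generic point that belongs to no pair adds exactly one neuron. Thus every large $\ell$ is obtained with $k=\Omega(\ell)$.

*What every decoder satisfies.* Take any decoder for this chamber. Change basis and rescale its posteriors positively so that those labelled $e_1,\dots,e_4$ have their original coordinates. Proposition 2.9(2) for the pairs $\{e_i,e_j\}$ with $i,j\le3$ makes this possible, and preserves all signs of coordinates. The pairs containing $e_2$, $e_1$ and $e_3$ preserve comparisons of $x$, $y$ and $x/y$ respectively. So all the inequalities above persist, and $x(w_{j+1})>x(w_j)^2$.

The pair $\{U,V\}$ gives a function $1-ax-by$ vanishing at $U$ and $V$, with $a,b>0$ and $a+b<1$. Since $y(U)<0$ and $x(V)<0$, we have $x(U)>1/a$ and $y(V)>1/b$. One of these exceeds $2$, so $x(w_0)>2$. With brackets denoting determinants,
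$$\frac{[w_k,e_2,e_3]\,[e_1,e_2,e_4]}{[e_1,e_2,w_k]\,[e_4,e_2,e_3]}=x(w_k)>2^{2^k}.$$
This ratio is invariant under linear maps and rescaling of the vectors. We may therefore evaluate it on the vectors $(Q(r|s))_s\in[0,1]^3$ of the minimiser. One of the two determinants in the denominator then has absolute value at most $\gamma=6\cdot2^{-2^{k-1}}$.

*The volume.* Condition on $(P(R_i=1|s))_i\in\operatorname{conv}G$ for all $s$, an event that contains the chamber. The three vectors of barycentric coordinates are then independent and uniform on a simplex. So the nine entries of either determinant have joint density at most $\ell^9$.

In $[0,1]^9$, the set $\{|\det|\le\gamma\}$ has measure at most $6\gamma^{1/3}$. Indeed, almost everywhere on it, some ratio of successive leading principal minors has absolute value at most $\gamma^{1/3}$. Each of the three ratios is a diagonal entry plus a function of the other entries. Hence the volume is at most $12\ell^9\gamma^{1/3}$. ∎

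### 2.5 Three neurons

We now use three neurons $X,Y,Z$, so a decoder has the form $\pi_{xyz}=a(x)b(y)c(z)$. Neuron $Z$ will hold posteriors in place, while $X$ and $Y$ draw red and blue walls. Walls of the same colour cannot cross. To draw a line arrangement, we therefore interrupt one red line at each crossing and continue it over a blue bridge.

#### 2.5.1 Decoders from dissections

A *dissection* starts with the plane $\{|p|=1\}$ as a single cell. At step $e=1,2,\dots$, one current cell is split in two by the zero line of an affine function $\lambda_e$. Cells are closed, and the *cut* $e$ is the intersection of that line with the cell being split.

**Definition 4.** A dissection is **marked** by a finite set of **sites** if the following data are given. Each site $z$ has a **home**, which is a final cell $x(z)$ containing it. Each cut $e$ has final cells $x_e^-$ and $x_e^+$ inside the negative and positive halves of the cell it split. We require that every cut contains a site, and that every site on $e$ has home $x_e^-$ and also lies in $x_e^+$.

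The pairs $\{x_e^-,x_e^+\}$ form a spanning tree on the final cells. More precisely, backwards induction shows that the final cells inside any intermediate cell form a subtree.

Suppose that a red and a blue dissection are marked by the same sites. Let the states of $X$, $Y$ and $Z$ be the final red cells, the final blue cells and the sites. We use $y$ in place of $x$ for blue cells. Let $G$ contain, for each site $z$, the patterns
$$(x(z),y(z),z),\qquad(x_e^+,y(z),z),\qquad(x(z),y_f^+,z),\tag{2.2}$$
where $e$ and $f$ range over the red and blue cuts through $z$.

This set satisfies (S). If $\theta_X+\theta_Y+\theta_Z$ vanishes on $G$, the two trees force $\theta_X$ and $\theta_Y$ to be constant, and the sum then vanishes everywhere.

**Lemma 2.11.** Suppose that all sites are strictly positive vectors. Suppose also that $\lambda_e\lambda_f<0$ coordinatewise whenever a red cut $e$ and a blue cut $f$ share a site. For small $\delta>0$, define $a$ and $b$ along the trees by
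$$a(x_e^+)=a(x_e^-)(1+\delta^e\lambda_e),\qquad b(y_f^+)=b(y_f^-)(1+\delta^f\lambda_f),$$
and put $c(z)=z/\bigl(a(x(z))\,b(y(z))\bigr)$. The resulting $\pi$ belongs to $\mathcal D(G)$.

The rapidly decreasing weights are the usual device for refining regular subdivisions [DRS10].

*Proof.* Fix $z$. Call $x(z)$ and the cells $x_e^+$ with $z\in e$ *near*, and do the same for blue cells. Let $x_1,y_1$ be near cells. If at least one of them is a home of $z$, then $|\pi_{x_1y_1z}|=1$, because the relevant $\lambda$ vanishes at $z$. Otherwise
$$|\pi_{x_1y_1z}|=1+\delta^{e+f}\langle z,\lambda_e\lambda_f\rangle<1 .$$
In all cases $\pi_{x_1y_1z}=z+O(\delta)$.

For arbitrary $x,y$, let $x_1,y_1$ be the closest near cells in the two trees. Suppose $x\ne x_1$, and let $g$ be the cut that separated them. The tree path between them consists of $g$ and later cuts. Hence
$$a(x)/a(x_1)=1\pm\delta^g\lambda_g+O(\delta^{g+1}),$$
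where $\pm\lambda_g\le0$ on $x_1$. The path uses no cut through $z$, and $z\in x_1$, so $\pm\lambda_g(z)<0$. The same argument applies to $y$.

Thus, if $(x,y)\ne(x_1,y_1)$, the leading term of $|\pi_{xyz}|-|\pi_{x_1y_1z}|$ is negative. ∎

#### 2.5.2 Pieces and bridges

Take $(t_h,y_h)$ from Lemma 2.5. In a plane with coordinates $(\xi,\eta)$, let $L_h$ be the zero line of $\phi_h=\eta+t_h\xi+y_h$. These lines cross pairwise, and no three are concurrent.

Add two parallel lines $L_0,L_{m+1}$, given by $\phi_0=\eta+B(\xi+A)$ and $\phi_{m+1}=\eta+B(\xi+2A)$. Choose $A$ and then $B$ large. From left to right, each original line now meets $L_{m+1}$ first, then $L_0$, and then the other original lines. Both new lines meet $L_1,\dots,L_m$ in that order.

Fix a small $\rho>0$. Near the crossing of $L_i$ and $L_k$, with $i<k$, use the coordinates $(\alpha,\beta)=(\phi_i,\phi_k)/\rho$.

**Red dissection.** For $k=0,\dots,m+1$ in turn, take each cell that $L_k$ crosses and that is not part of an earlier strip. Cut the strip $|\phi_k|\le\rho$ out of it, and halve this strip using the function $\phi_k$. Call the halving cuts *pieces*. They cover $L_k$ except for a gap $|\alpha|<1$ at each crossing with an earlier line.

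**Blue dissection.** Cut out strips $|\phi_k|\le4\rho$ in the same way, without halving them. Then do the following at each crossing.

1. Cut the strip of the earlier line along $\beta=\pm4$, isolating the *box* $[-4,4]^2$.
2. Halve the box using the function $-\beta$. This cut is the *bridge*.
3. Remove two corners from the half $\beta\ge0$, using the functions $\pm\alpha-2\beta-3$.

**Sites.** Each box receives five sites:

| Site $(\alpha,\beta)$ | Red cut through it | Blue cuts through it |
|---|---|---|
| centre $(0,0)$ | a piece of $L_i$ | the bridge |
| inner ties $(\pm2,0)$ | a piece of $L_k$ | the bridge |
| outer ties $(\pm3,0)$ | a piece of $L_k$ | the bridge and one corner cut |

Their red home is the negative half of the relevant strip. Their blue home is the half $\beta\ge0$ of the box with its corners removed.

On every remaining cut, put one *auxiliary* site lying on no other cut of either colour. Every cut passes near a crossing, so we can use fixed local coordinates for this site. Its adjacent final cells are the two cells assigned to that cut. Both dissections are now marked, and (2.2) defines $G$, with $O(m^2)$ patterns.

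This recipe uses only the orders of crossings and the sides of lines, which are determined by $\chi$. It can be run in polynomial time on a pseudoline arrangement. If these data do not form such an arrangement, then $\chi$ is not realisable, and we output instead a fixed encoding of a non-realisable arrangement.

To obtain a decoder from a realisation, embed the picture by
$$(\xi,\eta)\mapsto\tfrac13(1,1,1)+\varepsilon\xi(1,-1,0)+\varepsilon^2\eta(1,1,-2).$$
For small $\varepsilon$ the sites are positive. An affine function with $\eta$-coefficient $\kappa$ becomes the vector $\frac{\kappa}{6\varepsilon^2}(1,1,-2)+O(\varepsilon^{-1})$. Pieces have $\kappa>0$, while bridges and corner cuts have $\kappa<0$. Lemma 2.11 therefore applies.

#### 2.5.3 Recovering the lines

*Proof of Theorem 2.6(b).* Let $\pi=abc$ be any member of $\mathcal D(G)$. Put $q_z=\pi_{x(z),y(z),z}$, and call it the image of the site $z$.

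*Step 1: disjoint regions.* The cells that occur with $z$ in $G$ are exactly those containing $z$. Any two cells of one colour are distinguished by some site. To see this, choose a tree edge incident with just one of them. A site on that cut distinguishes them, except possibly when both lie in one blue box. The four cells of a box are distinguished by its centre, its outer ties and the auxiliary site on its side $\beta=-4$.

It follows that the vectors $a(x)$ are distinct, as are the $b(y)$. Define convex red regions by
$$U_x=\{p>0:\ |p|=1,\ \langle p,a(x')/a(x)\rangle\le1\text{ for all }x'\},$$
and define blue regions $U_y$ in the same way. Then $q_z\in U_{x(z)}\cap U_{y(z)}$.

Regions of one colour are disjoint. A common point of $U_x$ and $U_{x'}$ would give $\langle p,u+1/u\rangle\le2$ for $u=a(x')/a(x)$, and this forces $u=1$.

For a red cut $e$, put $u_e=a(x_e^+)/a(x_e^-)$, and define $u_e$ similarly for a blue cut. The *wall* of $e$ is the line $\langle p,u_e-1\rangle=0$. By (2.2), among the sites whose home is the negative cell of $e$, exactly those on $e$ have images on its wall. The images of the others lie strictly on its negative side.

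*Step 2: walls join into lines.* The images of an inner tie and the adjacent outer tie are distinct, since only one lies on the corner wall. Both lie on the wall of the piece and on the wall of the bridge. These walls therefore coincide. All pieces and bridges along $L_k$ thus have one common wall $\Lambda_k$.

Intersect their home regions with $\Lambda_k$. This gives a sequence of intervals
$$J_0,B_1,J_1,\dots,B_d,J_d .$$
Consecutive intervals meet, the red intervals $J_h$ are disjoint, and the blue intervals $B_h$ are disjoint. If $J_{h-1}$ and $J_{h+1}$ were on the same side of $J_h$, then $B_h$ and $B_{h+1}$ would both contain the endpoint of $J_h$ on that side. So the $J_h$ occur in order.

Let $o_h$ be the image of the centre of the $h$-th bridge. The two corner walls put $o_h$ strictly between the images of the outer ties. Also, $o_h$ lies in a red region belonging to another line, so it is in none of $J_0,\dots,J_d$. For a suitable direction of $\Lambda_k$ we obtain
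$$J_0<o_1<J_1<\dots<o_d<J_d .\tag{2.3}$$
The image of the centre of a crossing with a later line lies in the appropriate $J_h$.

*Step 3: the lines realise $\chi$.* Write $q_{ik}$ for the image of the centre at $L_i\cap L_k$.

Suppose that $\Lambda_i=\Lambda_k$ for a crossing pair $i<k$, and let $q_{ik}=o_h$ in (2.3). The red interval of $L_i$ containing $q_{ik}$ must lie between $J_{h-1}$ and $J_h$, hence inside $B_h$. But its piece also carries a site of another bridge. This contradicts the disjointness of blue regions. So $\Lambda_i$ and $\Lambda_k$ meet only at $q_{ik}$.

For $1\le j\le m$, let $\psi_j=\pm(u_e-1)$, where $e$ is the first piece of $L_j$. By (2.3), the points $q_{k,m+1}$ occur on $\Lambda_{m+1}$ in their original order. We can therefore choose the sign of $\psi_j$ so that its sign at every $q_{k,m+1}$ is that of $\phi_j$ at the corresponding crossing.

Now let $1\le i<k\le m$, with $j\ne i,k$. On $\Lambda_k$, the point $q_{k,m+1}$ lies in $J_0$, and $o_1=q_{0k}$. The point $q_{ik}$ is a later $o_h$. The point $q_{jk}$ is either another later $o_{h'}$ or lies in some $J_{h'}$ with $h'\ge1$. So $q_{k,m+1}$, $q_{ik}$ and $q_{jk}$ occur in their original order. Since $\psi_j$ changes sign on $\Lambda_k$ exactly at $q_{jk}$, it has the original sign at $q_{ik}$.

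By $(*)$, applied to evaluation at the points $q_{ik}$, the vectors $\psi_1,\dots,\psi_m$ realise $\chi$. They depend continuously on $\pi$. For the decoder constructed in Section 2.5.2, they are positive multiples of the $\phi_j$. That construction therefore supplies the required sections.

*Step 4: condition (N).* Let $\mu$ satisfy the equations in (N). Write $\mu_{z,e}$ for the coefficient of the pattern in (2.2) associated with a cut $e$ through $z$. Taking masses in the equation of state $z$ shows that the coefficients at $z$ sum to zero. Dividing that equation by $q_z$ then gives
$$\sum_{e\ni z}\mu_{z,e}(u_e-1)=0 .$$
At an auxiliary site there is one wall, and at a centre there are two distinct walls. All coefficients at these sites therefore vanish. At a tie, the corner coefficient, if present, vanishes because the corner wall differs from $\Lambda_k$. If either the piece coefficient or the bridge coefficient vanishes, so does the other.

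For a piece or bridge $e$, the equation of its positive cell now reduces to
$$\sum_{\text{ties }z\in e}\mu_{z,e}\,q_z=0 .$$
For $k\ge1$, the first piece of $L_k$ has just two ties. Their images are distinct probability vectors, so both coefficients vanish. The next bridge then has only two possibly nonzero coefficients, and these vanish for the same reason. Continuing along each line gives $\mu=0$. ∎

### 2.6 Fewer stimuli or fewer neurons

We record two elementary facts that explain the number three in our results. They are proved in Appendix A.4.

**Proposition 2.12.**

1. Take two stimuli and $\ell\ge2$ binary neurons. A chamber has positive volume if and only if, after permuting neurons and relabelling their states,
$$G=\{1^j0^{k-j}:0\le j\le k\}\times\{0,1\}^{\ell-k}$$
for some $1\le k\le\ell$. Its volume is then at least $\ell^{-O(\ell)}$.
2. For three stimuli and two neurons, deciding whether $\mathcal C(G)\neq\emptyset$ is in NP.

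Thus Theorem 2.10 needs three stimuli. With three stimuli, the $\exists\mathbb R$-hardness of nonemptiness needs three neurons, unless $\mathrm{NP}=\exists\mathbb R$.

## 3 Open questions and discussion

**Formulae and their domains.** On a linear chamber the minimiser is given by a linear formula. Theorem 2.6 shows that it is nevertheless hard to decide whether this formula is valid on any open set. Theorem 2.10 shows that uniform sampling may need doubly exponentially many trials to hit the chamber. Our examples are all boundary chambers, and we make no claim about the chamber of interior minimisers.

**The smallest chamber.** The two bounds in Theorem 2.10 differ by a factor $\log\ell$ in the upper exponent. Which is correct? We have not estimated volumes in the three-neuron model.

**A small third neuron.** All three state spaces in Section 2.5 grow with $m$. Does the theorem survive if one of the three neurons is binary?

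## A Proofs

### A.1 Proofs of Lemmas 2.2 and 2.3

If $\log\pi\in\mathcal L$, then $\sum Q(s,r)\log\pi_r(s)$ is constant on $\Delta_P$. Hence on $\Delta_P$,
$$I(Q)=\text{const}+\sum_rQ(r)\Bigl[D\bigl(Q_{S|r}\,\big\|\,\pi_r/|\pi_r|\bigr)-\log|\pi_r|\Bigr].\tag{A.1}$$
For $\pi\in\mathcal D(G)$, all terms are nonnegative and vanish at $Q=\mu\pi$. Off $G$, the bracket is bounded below by a positive constant. This proves sufficiency in Lemma 2.2.

Conversely, let $P\in\mathcal C(G)$, and let $Q^*$ be a minimiser with support $G$. It minimises the convex function $-H_Q(S|R)-cQ(R\notin G)$ on $\Delta_P$. Extend this function homogeneously to all $Q\ge0$. The shuffle distribution $P(s)\prod_iP(r_i|s)$ is feasible and strictly positive, so Lagrange multipliers $\log\pi\in\mathcal L$ exist [Roc70, Theorem 28.2].

Thus $Q^*$ minimises the sum in (A.1), less $cQ(R\notin G)$, over all $Q\ge0$. By homogeneity the minimum is zero. It follows that $|\pi_r|\le e^{-c}$ off $G$ and $\pi_r=Q^*_{S|r}$ on $G$. This proves necessity.

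The logarithms of decoders form a closed convex set $\Theta\subset\mathcal L$, whose constraints are strictly feasible. Its normal cone at $\log\pi$ is generated by the functionals $\theta\mapsto\langle\pi_r,\theta(r)\rangle$, for contacts $r$. The preceding argument with $c=0$ puts every $P$, viewed in $\mathcal L^*$, in one of these cones. If $P$ is in the relative interior, it is a strictly positive combination of the generators, and so lies in a chamber. The union of the relative boundaries of the normal cones of a convex set is a null cone [DL11, Lemma 3.1]. Hence the discriminant is null.

For Lemma 2.3, condition (N) says that the contact equations have independent differentials. So $\mathcal D(G)\times\mathbb R^G_{>0}$ is a manifold of dimension $\dim\mathcal L$, if it is nonempty. Consider its marginal map to $\mathcal L^*$.

If $(\pi,\mu)$ and $(\pi',\mu')$ have the same image, then after normalisation both give minimisers. Formula (A.1) gives $\pi=\pi'$ on $G$, and (S) extends this to all patterns. Then (N) gives $\mu=\mu'$. By invariance of domain, the map is a homeomorphism onto an open set. Now restrict to total mass one.

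Finally, (A.1) shows that every minimiser has the form $\mu'\pi$ with $\mu'$ supported in $G$. So (N) gives uniqueness. ∎

### A.2 Proof of Lemma 2.5

Choose representatives with $w_1=(0,1,0)$, $w_2=(1,0,0)$, $w_3=(0,0,1)$ and $w_4\in\{\pm1\}^3$, and with the other vectors of unit length. This choice is continuous. Reorient so that the third coordinates of $w_3,\dots,w_m$ are positive.

Writing these vectors as $(x,y,z)$, their ratios $x/z$ are distinct and are ordered by the signs $\chi(1,j,k)$. This order is defined for every $\chi$, since oriented matroids of rank two are realisable.

Apply the map $(x,y,z)\mapsto(x+\sqrt\varepsilon\,y,\ y,\ z+\varepsilon x+\varepsilon y)$. On a compact family, for small $\varepsilon$, all third coordinates are positive and the abscissae of $w_3,\dots,w_m$ keep their order. They are followed by the abscissae $\varepsilon^{-1/2}$ of $w_1$ and $\varepsilon^{-1}$ of $w_2$. Rescale the vectors, move the abscissae into $(0,1)$ by an increasing affine map, and renumber. ∎

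### A.3 The lower bound in Theorem 2.10

We use the following bound [BR10]. A nonempty set given by sign conditions on $N$ integer polynomials in $k$ variables, of degree at most $d\ge2$ and coefficient bit size at most $\tau$, contains a point of norm at most $2^{(\tau+\log N)d^{O(k)}}$.

Take as variables the $3\ell+3$ coordinates of $e^{\theta_0},\dots,e^{\theta_\ell}$ and one further variable $T>1$. Impose $Te^{\theta_i}>1$, together with $|\pi_r|=1$ on $G$ and $T(1-|\pi_r|)>1$ off $G$. We obtain a decoder with all entries at least $T^{-\ell-1}$ and all noncontact masses below $1-1/T$, where $T\le2^{\ell^{O(\ell)}}$. Give $G$ uniform weights to obtain $Q$ and $P$.

By Cramer's rule, every pattern is an affine combination of $G$ with coefficients of absolute value at most $(\ell+1)!$. Multiply the entries of $Q$ by factors between $e^{-\kappa}$ and $e^{\kappa}$, where $\kappa=1/(2T(\ell+2)!)$, and interpolate the new log-posteriors affinely. Each $\log\pi_r$ changes by at most $1/T$, so we still have a member of $\mathcal D(G)$.

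The linear map $P\mapsto Q$ has coefficients bounded by $\ell^{O(\ell)}$. The chamber therefore contains a ball of radius $2^{-\ell^{O(\ell)}}$ in dimension $3\ell+2$, which gives the bound. ∎

### A.4 Proof of Proposition 2.12

(1) Positive volume forces $G$ to span $\mathbb R^\ell$ affinely, since otherwise all $P\in\mathcal C(G)$ satisfy a nontrivial linear equation. Neurons with $\theta_i=0$ contribute a full cube factor to $G$. By Lemma 2.7, the others are threshold functions on a segment. After relabelling, their patterns form a chain, and affine spanning makes it maximal. The full cube is included as the case $k=1$.

Conversely, give the chain pattern $1^j0^{k-j}$ the joint probability vector
$$v_j=\frac{(j+1,\ k+1-j)}{(k+1)(k+2)},$$
and let the other neurons be independent fair coins. Perturb the resulting marginals by at most $c\ell^{-2}$ in each entry, for a small constant $c$.

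Successive differences of the new marginals determine vectors $v_j'=v_j+O(c\ell^{-2})$. These are positive, and the first coordinates of $v_j'/|v_j'|$ are still increasing. For each remaining neuron, the new vector $P(\,\cdot\,,R_i=1)$ equals $\sum_j\rho_{ij}v_j'$. Here we can take $\rho_{ij}=1/2$ for $0<j<k$, and $\rho_{i0},\rho_{ik}=1/2+O(ck\ell^{-2})$.

Given $j$, let these neurons fire independently of each other and of $S$, with probabilities $\rho_{ij}$. Lemmas 2.8 and 2.2 put the perturbed marginals in $\mathcal C(G)$. The chamber thus contains a ball of radius $\Omega(\ell^{-2})$ in dimension $2\ell+1$.

(2) Assume that every state occurs in $G$, as otherwise the chamber is empty. We claim that it is nonempty exactly when there is a 3-polytope with nonempty proper faces $F_x,F_y$ such that

- $(x,y)\in G$ if and only if $F_x\subseteq F_y$, and
- some vertex is not among the $F_x$.

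Given a decoder $a(x)b(y)$, take the convex hull of the $a(x)$, the origin and three small positive multiples of the basis vectors. Let $F_x$ be the smallest face containing $a(x)$, and let $F_y$ be the face $\langle\cdot,b(y)\rangle=1$. The origin is an unused vertex.

Conversely, choose $v_x$ in the relative interior of $F_x$. The convex hull of the $v_x$ misses a vertex, and hence misses an interior point of the polytope. Take that point as origin. By separation, we can choose linear coordinates in which all $v_x$ are positive. Let $F_y$ be cut out by the valid inequality $\langle\cdot,\beta_y\rangle\le1$. For large $T$, put
$$a(x)=\frac{v_x}{1+T|v_x|},\qquad b(y)=\beta_y+T(1,1,1).$$
These vectors are positive, and $1-\langle a(x),b(y)\rangle$ has the sign of $1-\langle v_x,\beta_y\rangle$. They give a member of $\mathcal D(G)$, proving the claim.

By Steinitz's theorem, the graphs of 3-polytopes are exactly the simple 3-connected planar graphs. The polytope constructed above has at most four more vertices than $X$ has states. Its graph and face labels are therefore a polynomial-size certificate. ∎
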